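# Classification with Few Partially Informative Agents: The Optimal Trade-off Between Crowd Size and Learning Rate under Arbitrary Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classification among $m$ classes by a peer-to-peer network of $n$ agents. Each agent has a noisy classifier trained on at most $k$ classes, and the observations of different agents may be arbitrarily correlated. Existing guarantees require every pair of classes to be trained together, which takes about $(m/k)^2$ agents. We show that order $m/k$ agents are necessary and sufficient, whatever the classifiers do on unseen classes, provided that this behavior can be measured. For every $n\ge 36m/k$, the optimal worst-case error exponent is, up to absolute constants,
$$\Delta^2\left(\frac{\log(nk/m)}{\log n}\right)^2,$$
where $\Delta$ is the Hellinger separation that a classifier achieves on its own classes. It is attained by a sequential assignment of classes followed by a distributed min-rule. The converse holds even for a fusion center that knows the correlation.

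## I. INTRODUCTION

Cameras, robots and edge devices often run small classifiers that recognize only a few classes. A network of such devices may still identify the true class out of a much larger set, by accumulating observations and exchanging beliefs. Since nearby devices watch the same scene, their observations are usually correlated in ways that are hard to model.

Yao and Sundaram [1] formalized this setting. They proved that a min-rule learns the true class if, for each pair of classes, some agent has been trained to distinguish that pair. With $k$ classes per agent, this requires at least $m(m-1)/(k(k-1))$ agents. They also observed that an agent can help reject a false class without knowing the true one. In their analysis, these *support agents* can improve the rate, but every pair must still be covered.

This leads to the question studied here: how far can support agents replace the missing specialists, and how fast can a crowd of a given size learn?

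### Contributions

We determine the trade-off between crowd size and error exponent up to absolute constants. The upper bound treats the classifiers as black boxes and adapts to the difficulty of each class. It has two notable cases.

- Order $m/k$ agents suffice, which is the order needed merely to show each class to some agent. The exponent is then smaller than that of a fully informed classifier by a factor of order $\log^2(m/k)$, and this loss is unavoidable.
- For fixed $\alpha>0$, order $(m/k)^{1+\alpha}$ agents come within a constant factor of a fully informed classifier.

When $nk/m\ge\log(m/k)$, the converse holds even for exact Bayes classifiers on a common finite observation space. We also show that an assignment fixed in advance must cover every pair to guarantee any positive exponent. Finally, we give a version that preserves the separation of each pair of classes individually.

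Our rule uses one thing that [1] does not: the law of each classifier's *output* under all $m$ classes. For label outputs this is a confusion matrix, and we show that validation data suffice to estimate it. No model of the raw data or of their correlation is needed.

### Related Literature

*Distributed non-Bayesian social learning.* The standard theory [2], [3] takes the agents' likelihoods as given and assumes global identifiability. The min-rule is due to Mitra, Richards and Sundaram [4]. Trained classifiers replace likelihoods in [1], [5]. These works do not ask how few agents make the problem identifiable. Following [6], we measure performance by error probability, since the decay rate of a belief can be inflated without changing any decision.

*Distributed classification.* The closest work is by Ahn, Özgür and Pilanci [7], whose local classifiers are perfect on their own classes. They show that pair covering is necessary and sufficient when outputs on other classes are adversarial and unknown. When those outputs are independent and uniform, $m/k$ classifiers suffice up to logarithmic factors. Our classifiers are noisy on their own classes, have arbitrary output laws elsewhere, and are arbitrarily dependent. Output codes [8], [9] can use only $O(\log m)$ binary classifiers, but do not confine each one to $k$ classes. Training specialists on confusable classes [10] and reusing outputs on untrained classes [11] are established heuristics.

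*Spanners and metric embeddings.* Our counting argument builds on the girth analysis of greedy spanners [12]; see also [13] and the batched version in [14]. The additional steps here handle class-dependent margins and replace $m$ by $m/k$ in the size bound. Locally sparse random graphs are used as in [15], [16]. The sampling step in Theorem IV.6 is in the style of [17].

## II. PROBLEM FORMULATION

### A. Observation and Agent Model

Let $\Theta=\{1,\dots,m\}$ be the set of classes, and let $2\le k\le m$. Under the true class $\theta$, agent $i\in\{1,\dots,n\}$ observes $X_{i,t}\sim P_{i,\theta}$ at time $t$. The vectors $(X_{1,t},\dots,X_{n,t})$ are i.i.d. over time. Their joint law, which we call the *dependence structure*, is arbitrary subject to these marginals.

Before deployment, agent $i$ is assigned a set $\Theta_i\subseteq\Theta$ with $|\Theta_i|\le k$. Training on this set yields a classifier $f_i$, whose output $Y_{i,t}=f_i(X_{i,t})$ may be a label, a posterior or a score vector. We write $Q_{i,\theta}$ for the output law under $\theta\in\Theta$, and $q_i(\cdot|\theta)$ for its density. An *instance* specifies the laws $P_{i,\theta}$ and the classifier that each agent would obtain from each possible set.

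The agents communicate over a connected undirected graph of diameter $\tau$. The set $\mathcal N_i$ consists of $i$ and its neighbors. Logarithms are natural unless marked otherwise.

### B. Quality of Classifiers

The *affinity* of two laws is $\int\sqrt{dP\,dQ}$. Their Hellinger distance $h$ is given by $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

**Definition II.1.** The *separation* of classes $a,b\in\Theta$ at agent $i$, and in the network, is
$$h_i(a,b)=h(Q_{i,a},Q_{i,b}),\qquad \rho(a,b)=\max_i h_i(a,b).$$

Both are pseudometrics on $\Theta$. Our assumption concerns only the classes on which an agent is trained.

**Assumption II.2 (Margins).** There are known numbers $\Delta_1\ge\dots\ge\Delta_m>0$ such that, whichever set $\Theta_i$ is assigned to agent $i$,
$$h_i(a,b)\ge\max\{\Delta_a,\Delta_b\}\quad\text{for all distinct }a,b\in\Theta_i. \tag{1}$$

The ordering is a labeling convention. The assumption quantifies the source agent condition of [1], under which the output laws of any two trained classes differ. For example, label classifiers with accuracy at least $1/2+\gamma$ on each trained class have margins $\sqrt2\gamma$.

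**Definition II.3.** In a *Bayes instance*, all agents have the same strictly positive laws $P_\theta$ on a finite space, and each outputs the exact posterior on $\Theta_i$ under the uniform prior.

This posterior determines the likelihood ratios within $\Theta_i$, so one may take $\Delta_a=\min_{b\ne a}h(P_a,P_b)$. That is the separation available to a classifier trained on all $m$ classes.

## III. Proposed Learning Rules

### A. Class Assignment

We train the agents one at a time. Fix an integer $j\ge1$, and let $\rho$ be the separation provided by the agents trained so far. A *rival* of class $a$ is a class $b>a$ with
$$\rho(a,b)<\frac{\Delta_a}{4j}.$$
A class is *unresolved* if it has a rival.

> **Algorithm 1: Sequential class assignment**
>
> **Initialization:** $r=\lfloor k/2\rfloor$ and $\rho\equiv0$.
>
> 1. For rounds $s=1,2,\dots$, as long as at least $r$ classes are unresolved:
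>    - Let $A_s$ be the $r$ unresolved classes with the smallest labels.
>    - Choose a rival $w_s(a)$ of each $a\in A_s$.
>    - Train agent $s$ on $\Theta_s=A_s\cup w_s(A_s)$.
>    - Measure $h_s$ on all pairs and replace $\rho$ by $\max\{\rho,h_s\}$.
> 2. Let $A$ be a set of $r$ classes containing all unresolved ones. Split $\Theta\setminus A$ into $\lceil m/r\rceil-1$ groups of size at most $r$. For each group, train one agent on its union with $A$.
> 3. Give any remaining agents arbitrary sets.

### B. Local and Global Updates

Starting from $\pi_{i,0}=\nu_{i,0}\equiv1/m$, agent $i$ computes, for all $\theta\in\Theta$,
$$\pi_{i,t}(\theta)=\frac{\pi_{i,t-1}(\theta)\,q_i(Y_{i,t}|\theta)}{\sum_{b}\pi_{i,t-1}(b)\,q_i(Y_{i,t}|b)}, \tag{2}$$
$$\nu_{i,t}(\theta)=\min\Big\{\pi_{i,t}(\theta),\ \min_{l\in\mathcal N_i}\nu_{l,t-1}(\theta)\Big\}. \tag{3}$$
It sends $\nu_{i,t}$ to its neighbors. Its global belief is $\mu_{i,t}=\nu_{i,t}/\sum_b\nu_{i,t}(b)$, and its decision $\hat\theta_{i,t}$ is a maximizer of $\mu_{i,t}$. This is the min-rule of [4], applied to classifier outputs and with unnormalized messages.

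## IV. Analysis of Convergence

All proofs are in the Appendix. We first bound the number of agents that Algorithm 1 needs.

**Theorem IV.1.** *Under Assumption II.2, steps 1 and 2 of Algorithm 1 train at most $3(6m/k)^{1+1/j}$ agents. Afterwards, $\rho(a,b)\ge\max\{\Delta_a,\Delta_b\}/(4j)$ for all $a\ne b$.*

The mechanism is the triangle inequality. An agent that separates two classes must also break every short chain of confusions between them, including chains through classes it has never seen. Support agents therefore arise for every training method.

The next lemma turns separation into an error bound.

**Lemma IV.2.** *For any assignment, dependence structure, agent $i$, classes $a\neq b$ and time $t\ge\tau$, the rules (2) and (3) satisfy*
$$\mathbb P_a\big(\mu_{i,t}(b)\ge\mu_{i,t}(a)\big)\le(nm+1)\,e^{-(t-\tau)\rho^2(a,b)/2}.$$
*If $\rho(a,b)>0$ for all $b\ne a$, then $\mu_{i,t}(a)\to1$ almost surely under $\mathbb P_a$.*

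For the main results, define
$$\omega=\frac{nk}{m},\qquad \Lambda=\frac{\log n}{\log\omega}=1+\frac{\log(m/k)}{\log\omega}.$$

**Theorem IV.3 (Achievability).** *Suppose Assumption II.2 holds and $\omega\ge36$. Algorithm 1 with $j=\lceil\log(6m/k)/\log(\omega/18)\rceil$ needs at most $n$ agents. For every dependence structure, true class $a$ and agent $i$, we have $\mu_{i,t}(a)\to1$ almost surely, and*
$$\mathbb P_a(\hat\theta_{i,t}\ne a)\le nm^2\exp\Big(-\frac{(t-\tau)\Delta_a^2}{882\,\Lambda^2}\Big)\qquad\text{for all }t\ge\tau.$$

**Theorem IV.4 (Converse).** *There is an absolute constant $C$ with the following property. For all $m,k,n$ with $\omega\ge36$ and all $\Delta\in(0,1/2]$, there is an instance with all margins equal to $\Delta$ in which every assignment admits a dependence structure such that*
$$\max_{a\in\Theta}\mathbb P_a(\hat\theta_t\ne a)\ge\frac14\exp\Big(-\frac{Ct\Delta^2}{\Lambda^2}\Big)$$
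*for every $t$ and every estimator $\hat\theta_t$ based on all outputs up to time $t$. If $\omega\ge\log(m/k)$, the instance can be taken to be a Bayes instance.*

Together, these theorems show that the optimal worst-case error exponent is of order $\Delta^2/\Lambda^2$. In particular, no aggregation rule improves on the min-rule by more than a constant factor in the worst case.

Next we show that order $m/k$ agents are necessary, and that the assignment has to depend on the instance.

**Theorem IV.5.** *Let $\Delta\in(0,1/2]$.*

1. *If $nk\le m-2$, there is a Bayes instance with margins $\Delta$ in which every assignment has $\rho(x,y)=0$ for some $x\ne y$.*
2. *Fix an assignment in which no set contains both $x$ and $y$. For every $\eta>0$, there is a Bayes instance with margins $\Delta$ and $\rho(x,y)\le\eta$.*

Even for independent agents, the error exponent is zero in the first case and arbitrarily small in the second.

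The rates in [1] are specific to each false class. At the cost of more agents, we can also preserve a separate guarantee for each pair.

**Theorem IV.6.** *Replace (1) by $h_i(a,b)\ge d(a,b)$ for distinct $a,b\in\Theta_i$, where $d$ is any known symmetric nonnegative function. Let $j\ge1$ be an integer.*

1. *There is an assignment of $O(m^{1+1/j}\log^2m/k)$ agents, trained in $O(\log m)$ batches, such that $\rho(a,b)\ge d(a,b)/(2j-1)$ for all $a\ne b$.*
2. *If $k=2$ and some graph on $m$ vertices has girth at least $2j$ and more than $n$ edges, then $n$ agents cannot guarantee any ratio larger than $1/(2j-1)$.*

Finally, the output laws need not be known exactly.

**Theorem IV.7.** *In the setting of Theorem IV.3, suppose each classifier has an output alphabet of size $K$. Estimate each $Q_{i,\theta}$ from $N$ fresh samples, adding one to every count. Run Algorithm 1 with margins $\Delta_a/2$, and use the estimates there and in (2). There are absolute constants $c,C>0$ such that, if $N\ge CnmK\Lambda^2/(\beta\Delta_m^2)$, then with probability at least $1-\beta$ over these samples,*
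$$\mathbb P_a(\hat\theta_{i,t}\ne a)\le nm^2e^{-ct\Delta_a^2/\Lambda^2}$$
*for all $a$, all $i$, all $t\ge2\tau$ and every dependence structure.*

## V. Conclusions and Future Work

Measuring how each classifier responds to unfamiliar classes reduces the required number of agents from order $(m/k)^2$ to order $m/k$. Under arbitrary correlation, the best worst-case error exponent is of order $\Delta^2(\log(nk/m)/\log n)^2$, and the min-rule attains it.

We have not optimized the constants. Two questions remain open: whether Bayes instances attain the converse when $nk/m<\log(m/k)$, and whether the factor $\log^2m$ in Theorem IV.6 can be removed.

## References

[1] T. Yao and S. Sundaram, "Classification with a network of partially informative agents: Enabling wise crowds from individually myopic classifiers," arXiv:2409.19947, 2024.

[2] A. Jadbabaie, P. Molavi, A. Sandroni and A. Tahbaz-Salehi, "Non-Bayesian social learning," *Games Econ. Behav.*, 2012.

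[3] A. Lalitha, T. Javidi and A. Sarwate, "Social learning and distributed hypothesis testing," *IEEE Trans. Inf. Theory*, 2018.

[4] A. Mitra, J. Richards and S. Sundaram, "A new approach to distributed hypothesis testing and non-Bayesian learning: Improved learning rate and Byzantine resilience," *IEEE Trans. Autom. Control*, 2021.

[5] V. Bordignon, S. Vlaski, V. Matta and A. H. Sayed, "Learning from heterogeneous data based on social interactions over graphs," *IEEE Trans. Inf. Theory*, 2023.

[6] F. Scala, M. Carpentiero, V. Matta and A. H. Sayed, "Performance evaluation of social learning," arXiv:2606.09176, 2026.

[7] S. Ahn, A. Özgür and M. Pilanci, "Global multiclass classification and dataset construction via heterogeneous local experts," arXiv:2005.10848, 2020.

[8] E. Allwein, R. Schapire and Y. Singer, "Reducing multiclass to binary: A unifying approach for margin classifiers," *J. Mach. Learn. Res.*, 2000.

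[9] I. Papageorgiou, S. Nomula, A. Ganesh, S. Jaggi and P. Parag, "Fundamental limits of distributed multiclass classification from simple binary decisions," arXiv:2607.19334, 2026.

[10] G. Hinton, O. Vinyals and J. Dean, "Distilling the knowledge in a neural network," arXiv:1503.02531, 2015.

[11] S. Escalera, O. Pujol and P. Radeva, "Re-coding ECOCs without re-training," *Pattern Recognit. Lett.*, 2010.

[12] I. Althöfer, G. Das, D. Dobkin, D. Joseph and J. Soares, "On sparse spanners of weighted graphs," *Discrete Comput. Geom.*, 1993.

[13] J. Matoušek, "On the distortion required for embedding finite metric spaces into normed spaces," *Israel J. Math.*, 1996.

[14] B. Haeupler, D. E. Hershkowitz and Z. Tan, "Parallel greedy spanners," arXiv preprint, 2023.

[15] S. Arora, B. Bollobás, L. Lovász and I. Tourlakis, "Proving integrality gaps without knowing the linear program," *Theory Comput.*, 2006.

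[16] M. Charikar, K. Makarychev and Y. Makarychev, "Local global tradeoffs in metric embeddings," *SIAM J. Comput.*, 2010.

[17] K. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, 1995.

[18] A. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix

### Proof of Theorem IV.1

Let $a<b$. If $a$ is resolved after step 1, then $\rho(a,b)\ge\Delta_a/(4j)$. Otherwise $a\in A$, some agent of step 2 is trained on both classes, and $\rho(a,b)\ge\Delta_a$. This proves the separation bound. It remains to count the rounds of step 1.

For $c\in A_s$, define the *cell*
$$C_s(c)=\{x\in\Theta:h_s(c,x)<\Delta_c/2\}.$$
By (1) and the triangle inequality, the cells of round $s$ are pairwise disjoint, and
$$C_s(c)\cap\Theta_s=\{c\}. \tag{4}$$

**Lemma A.1.** *Let $s<u$ be rounds, $c\in A_s$, $a\in A_u$ and $b=w_u(a)$. If $a$ or $b$ lies in $C_s(c)$, then $h_s(a,b)<\Delta_c/(4j)$.*

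*Proof.* Since $b$ is a rival of $a$ in round $u$, we have $h_s(a,b)<\Delta_a/(4j)$. Since $\rho$ never decreases, $a$ was also unresolved in round $s$.

If $a\notin A_s$, the selection rule gives $c<a$, so $\Delta_a\le\Delta_c$. If $a\in A_s$, then both $a$ and $b$ lie in $C_s(a)$, and disjointness gives $c=a$. ∎

Consider the first $T$ rounds. Form a multigraph $H$ on $\Theta$ with one edge $\{a,w_s(a)\}$, labeled $(s,a)$, for each $s\le T$ and $a\in A_s$ such that $|C_s(a)|\le2m/r$. Each round has $r$ disjoint cells, so at least $r/2$ of them qualify. Hence $H$ has at least $rT/2$ edges.

**Lemma A.2.** *Let $H'$ be a subgraph of $H$, and let $(s,c)$ be its lexicographically first edge. Any path in $H'$ that starts at $c$, avoids this edge and has at most $2j$ edges stays in $C_s(c)$.*

*Proof.* Any other edge of round $s$ in $H'$ has endpoints $w_s(a)>a>c$, both in $\Theta_s$. By (4), it does not meet $C_s(c)$. Thus each edge that the path takes from a vertex of $C_s(c)$ belongs to a later round. By Lemma A.1 and induction, the vertex reached after $p$ steps, for $1\le p\le2j$, is at $h_s$-distance less than $p\Delta_c/(4j)\le\Delta_c/2$ from $c$. ∎

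It follows that $H$ has no cycle of length at most $2j+1$, and in particular no parallel edges. Indeed, applying Lemma A.2 to such a cycle would place $w_s(c)$ in $C_s(c)$, contrary to (4).

Repeatedly delete vertices of degree less than $|E(H)|/m$. This cannot remove every edge, so it leaves a subgraph $H'$ of minimum degree $D\ge rT/(2m)$. Let $(s,c)$ be the first edge of $H'$.

At least $(D-1)^j$ non-backtracking walks of length $j$ in $H'$ leave $c$ along another edge. Because there are no short cycles, they are paths with distinct endpoints. By Lemma A.2, these endpoints lie in $C_s(c)$. Therefore $(D-1)^j\le2m/r$, and
$$T\le\frac{2m}{r}\Big(1+\Big(\frac{2m}{r}\Big)^{1/j}\Big).$$
Step 2 uses fewer than $m/r$ agents. The total is at most $3(2m/r)^{1+1/j}$, and $r\ge k/3$ completes the proof. ∎

### Proof of Lemma IV.2

We prove a more general bound, which is used again for Theorem IV.7. Suppose that the densities in (2), whether exact or not, satisfy
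$$\mathbb E_a\sqrt{\frac{q_l(Y_{l,1}|\theta)}{q_l(Y_{l,1}|a)}}\le e^{\varepsilon-g_l(\theta)}\quad\text{for all }l,\theta, \tag{5}$$
where $\varepsilon\ge0$ and $g_l(\theta)\ge0$. Let $g=\max_lg_l(b)$, attained at agent $l^*$. We claim that
$$\mathbb P_a\big(\nu_{i,t}(b)\ge\nu_{i,t}(a)\big)\le(nm+1)\,e^{\varepsilon t-(t-\tau)g/2}. \tag{6}$$

Define
$$Z_{l,s}(\theta)=\prod_{u\le s}\sqrt{\frac{q_l(Y_{l,u}|\theta)}{q_l(Y_{l,u}|a)}},\qquad W_{l,s}=\sum_\theta Z_{l,s}(\theta).$$
Then $\pi_{l,s}(a)\ge W_{l,s}^{-2}$ and $\pi_{l,s}(b)\le Z_{l,s}(b)^2$. Unrolling (3) gives
$$\nu_{i,t}(a)\ge\min_{l}\min_{s\le t}W_{l,s}^{-2},\qquad \nu_{i,t}(b)\le Z_{l^*,t-\tau}(b)^2. \tag{7}$$

Put $z=e^{-(t-\tau)g/2}$. For each $l$, the process $e^{-\varepsilon s}W_{l,s}$ is a nonnegative supermartingale starting at $m$. The maximal inequality and a union bound give
$$\mathbb P_a(\nu_{i,t}(a)\le z^2)\le nm\,e^{\varepsilon t}z.$$
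Also $\mathbb E_aZ_{l^*,t-\tau}(b)\le e^{\varepsilon t}z^2$, so Markov's inequality gives $\mathbb P_a(\nu_{i,t}(b)\ge z^2)\le e^{\varepsilon t}z$. Adding the two bounds proves (6). No independence between agents was used.

For exact densities, the left side of (5) equals $1-h_l^2(a,\theta)$. Taking $\varepsilon=0$ and $g_l(\theta)=h_l^2(a,\theta)$ gives the stated bound. In this case each $W_{l,s}$ is almost surely bounded in $s$. If $g>0$, the means of $Z_{l^*,s}(b)$ are summable, so $Z_{l^*,s}(b)\to0$ almost surely. Convergence of the beliefs now follows from (7). ∎

### Proof of Theorem IV.3

The choice of $j$ gives $(6m/k)^{1/j}\le\omega/18$. By Theorem IV.1, at most $(18m/k)(\omega/18)=n$ agents are needed.

For $\omega\ge36$ we have $\log(\omega/18)\ge\log\omega/\log_236$. Hence
$$j\le\frac{\log(n/3)}{\log(\omega/18)}\le\Lambda\log_236,$$
and so $4j\le21\Lambda$. Thus $\rho(a,b)\ge\Delta_a/(21\Lambda)$ for all $b\ne a$. Apply Lemma IV.2 and sum over $b$, using $(m-1)(nm+1)\le nm^2$. ∎

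### Proof of Theorem IV.4

We use standard properties of the affinity [18]. It is multiplicative over independent samples and cannot decrease under randomized processing. By Le Cam's inequality, if the joint outputs at one time step have affinity at least $B$ under classes $x$ and $y$, then every estimator satisfies
$$\max_{a\in\{x,y\}}\mathbb P_a(\hat\theta_t\ne a)\ge B^{2t}/4. \tag{8}$$

We construct a graph of confusable pairs in which each agent can separate only a few edges well.

**Lemma A.3.** *Let $\ell\ge1$ be an integer and let $D\ge16$, with $(4D)^{6\ell}\le m/k$. There is a graph $G$ on $\Theta$ with more than $Dm/16$ edges and girth greater than $2\ell$, in which any $v\le4k\ell$ vertices span fewer than $v+k$ edges.*

*Proof.* Include each edge independently with probability $D/m$. The expected number of edges is at least $Dm/4$. By Chebyshev's inequality, there are more than $Dm/8$ edges except with probability at most $1/m<1/4$.

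The expected number of cycles of length at most $2\ell$ is at most $D^{2\ell}\le m/4$. So there are at most $m$ such cycles, except with probability at most $1/4$.

The probability that the last property fails is at most
$$\sum_{v=1}^{4k\ell}\Big(\frac{em}{v}\Big)^v\Big(\frac{evD}{2m}\Big)^{v+k}
\le4k\ell\Big((4D)^{4\ell}\,\frac{2e\ell Dk}{m}\Big)^k
\le\Big(\frac{2e\ell^2}{(4D)^{2\ell-1}}\Big)^k<\frac14.$$
Here we used $e^2/2\le4$ and $4k\ell\le(4\ell)^k$. Choose a graph with all three properties and delete one edge from each short cycle. This removes at most $m\le Dm/16$ edges. ∎

For $S\subseteq\Theta$, an *$S$-path* is a path in $G$ with at most $2\ell$ edges that joins two distinct vertices of $S$.

**Lemma A.4.** *Let $G$ be as in Lemma A.3 and let $|S|\le k$. Fewer than $4k\ell$ edges lie on $S$-paths. Moreover, there is a set $F_S$ of fewer than $2k$ edges that meets every $S$-path.*

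*Proof.* Start from the graph $H$ with vertex set $S$ and no edges. An *ear* is a path of length between $1$ and $2\ell$ whose endpoints are in $H$ and whose edges and interior vertices are not. Add ears to $H$ for as long as possible.

After $p$ additions, $H$ has $v\le k+p(2\ell-1)$ vertices and $v-|S|+p$ edges. Reaching $p=2k$ would contradict Lemma A.3. So the process stops with fewer than $2k$ ears and fewer than $4k\ell$ edges. Every $S$-path then lies in $H$, since otherwise it would contain another ear.

Let $F_S$ contain one edge from each ear. An ear with an edge removed does not join two existing components. By induction, each component of $H-F_S$ contains exactly one vertex of $S$. Hence $F_S$ meets every $S$-path. ∎

The next lemma builds a Bayes instance from an arbitrary graph. Given an edge $xy$, say that $S$ is *on the side of $x$* if
$$\operatorname{dist}(y,s)=\operatorname{dist}(x,s)+1$$
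for every $s\in S$ at distance less than $\ell$ from $\{x,y\}$.

**Lemma A.5.** *For any graph on $\Theta$, integer $\ell\ge1$ and $\Delta\in(0,1/2]$, there is a Bayes instance with the following properties.*

1. *$\Delta^2\le h^2(P_a,P_b)\le2\Delta^2$ for all $a\ne b$.*
2. *Let $xy$ be an edge, and give one common sample to any collection of classifiers whose sets are on the side of $x$. Their joint output laws under $x$ and $y$ have squared Hellinger distance at most $11\Delta^2/(\ell+1)^2$.*

*Proof.* Put $p=2\Delta^2$ and $\epsilon=1/(4m(\ell+1)^2)$. Let $\kappa$ be the probability vector on $\{1,\dots,\ell\}$ with $\kappa_R\propto\sin^2(\pi R/(\ell+1))$. The vector $\sqrt\kappa$ is the top eigenvector of the adjacency matrix of a path, so
$$\sum_{R=1}^{\ell-1}\sqrt{\kappa_R\kappa_{R+1}}=\cos\frac{\pi}{\ell+1}.$$
On the space $\{*\}\cup(\Theta\times\{1,\dots,\ell\})$, define
$$P_b(*)=1-p,\qquad P_b(z,R)=\frac{p\,\kappa_R}{M_b}\,\epsilon^{\min\{R,\operatorname{dist}(z,b)\}},$$
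where the normalizing constant satisfies $1\le M_b\le1+m\epsilon$.

Conditioned on not observing $*$, the law $P_b$ gives probability at least $1-m\epsilon$ to the event $z=b$. By Cauchy–Schwarz, two such conditional laws have affinity at most $2\sqrt{m\epsilon}\le1/2$. This proves part 1.

Let $S$ be on the side of $x$, and let $1\le R<\ell$. For every $s\in S$,
$$\min\{R+1,\operatorname{dist}(y,s)\}=\min\{R,\operatorname{dist}(x,s)\}+1.$$
Thus $P_s(y,R+1)/P_s(x,R)$ does not depend on $s\in S$, and the posterior on $S$ is the same at these two points. The joint output therefore factors through the map that identifies $(x,R)$ with $(y,R+1)$ for each $R<\ell$. Its affinity is at least
$$1-p+\sum_{R<\ell}\sqrt{P_x(x,R)P_y(y,R+1)}\ \ge\ 1-p+p(1-m\epsilon)\cos\frac\pi{\ell+1}.$$
So the squared distance is at most $p(1/4+\pi^2/2)/(\ell+1)^2$, which proves part 2. ∎

We now prove the theorem. Set
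$$\ell=\Big\lfloor\frac{\log(m/k)}{24\log\omega}\Big\rfloor,$$
so that $\ell+1\ge\Lambda/25$. By (8), it suffices to find, for each assignment, two classes and a dependence structure with one-step affinity
$$B\ge\exp\big(-44\Delta^2/(\ell+1)^2\big). \tag{9}$$

If $\ell=0$, take any instance from Lemma A.5 and give all agents the same sample. Then $B\ge1-2\Delta^2\ge e^{-4\Delta^2}$.

Suppose $\ell\ge1$. Since $4\omega^3\le\omega^4$, Lemma A.3 applies with $D=\omega^3$. It gives a graph $G$ with more than $\omega^2nk/16$ edges.

*General classifiers.* Choose $\gamma>0$ with $1-e^{-\gamma^2/4}=\Delta^2$, so that $\gamma^2\le8\Delta^2$. For each $S$ with $|S|\le k$, define $u_S(\theta)\in\mathbb R^S$ by
$$u_S(\theta)_s=\gamma\max\Big\{0,\ 1-\frac{\operatorname{dist}_{G-F_S}(\theta,s)}{\ell}\Big\}.$$
Under class $\theta$, an observation consists of independent Gaussian blocks with means $u_S(\theta)$ and identity covariance, one for each $S$. The classifier trained on $S$ outputs block $S$.

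Distinct vertices of $S$ are more than $2\ell$ apart in $G-F_S$. Hence, for $s\in S$, the vector $u_S(s)$ is $\gamma$ times the $s$-th coordinate vector. Two Gaussians with identity covariance and means $u,u'$ have affinity $e^{-\|u-u'\|^2/8}$, so all margins equal $\Delta$.

Fix any assignment. Since $G$ has more than $2nk$ edges, some edge $xy$ lies in no $F_{\Theta_i}$. For each $i$, at most one vertex of $\Theta_i$ is within distance $\ell-1$ of $\{x,y\}$ in $G-F_{\Theta_i}$. With $\eta=\gamma/\ell$, it follows that
$$v_i=\big(u_{\Theta_i}(x)-u_{\Theta_i}(y)\big)/\eta\quad\text{satisfies}\quad\|v_i\|\le1.$$

Let the noise in the output block of agent $i$ be $v_i\xi+(I-v_iv_i^\top)^{1/2}\xi_i$, where the scalar $\xi$ and the vectors $\xi_i$ are independent standard Gaussians. Generate all other blocks independently. Each agent then has the correct marginal law. Under $\theta\in\{x,y\}$, its output is
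$$u_{\Theta_i}(y)+v_i\big(\eta\mathbf 1\{\theta=x\}+\xi\big)+(I-v_iv_i^\top)^{1/2}\xi_i.$$
So the outputs of all agents together are a randomized function of the single variable $\eta\mathbf 1\{\theta=x\}+\xi$. Therefore $B\ge e^{-\eta^2/8}\ge e^{-\Delta^2/\ell^2}$, which gives (9).

*Bayes classifiers.* Suppose $\omega\ge\log(m/k)$, and apply Lemma A.5 to $G$. Now $\ell\le\omega/24$, so $G$ has more than $4\ell nk$ edges. By Lemma A.4, for any assignment there is an edge $xy$ that lies on no $\Theta_i$-path, for any $i$.

We claim that each $\Theta_i$ is on the side of $x$ or on the side of $y$. Otherwise there are $s,s'\in\Theta_i$ with
$$\operatorname{dist}(x,s)\le\min\{\operatorname{dist}(y,s),\ell-1\},\qquad \operatorname{dist}(y,s')\le\min\{\operatorname{dist}(x,s'),\ell-1\}.$$
Shortest paths from $x$ to $s$ and from $y$ to $s'$ then avoid the edge $xy$. They are vertex-disjoint, because the girth exceeds $2\ell$. Together with $xy$ they form a $\Theta_i$-path, a contradiction.

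Split the agents into two groups by side. Give each group one common sample, with the two samples independent. By Lemma A.5, each group's squared Hellinger distance is at most $\min\{1/2,\,11\Delta^2/(\ell+1)^2\}$. Since $1-z\ge e^{-2z}$ on $[0,1/2]$, multiplying the two affinities gives (9). ∎

### Proof of Theorem IV.5

For part 1, apply the construction of Lemma A.5 to the graph with no edges. Any assignment leaves two classes $x,y$ outside all sets. Exchanging $(x,R)$ and $(y,R)$ for every $R$ swaps $P_x$ and $P_y$ and fixes every other $P_b$. It therefore changes no agent's output, and $\rho(x,y)=0$.

For part 2, use the graph whose only edge is $xy$. A set that omits $y$ is on the side of $x$, and a set that omits $x$ is on the side of $y$. Lemma A.5 gives $\rho^2(x,y)\le11\Delta^2/(\ell+1)^2$, and $\ell$ is arbitrary. ∎

### Proof of Theorem IV.6

*Part 1.* Call a pair $e$ *deficient* if $\rho(e)<d(e)/(2j-1)$. Say that a graph *spans* $e$ if it joins the endpoints of $e$ by a path of total $d$-length at most $(2j-1)d(e)$. By the spanner theorem [12], every positively weighted graph on $m$ vertices has a subgraph with at most $L=\lceil2m^{1+1/j}\rceil$ edges that spans all its edges.

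Let $U\neq\emptyset$ be the current set of deficient pairs. Draw $p=\lceil3L\log_2m\rceil$ pairs from $U$, independently and uniformly. Cover them with $\lceil p/r\rceil$ new agents, each taking at most $r=\lfloor k/2\rfloor$ pairs.

There are at most $m^{2L}$ graphs on $\Theta$ with at most $L$ edges. Except with probability at most $m^{2L}2^{-p}\le m^{-L}$, every such graph that spans more than half of $U$ also spans a sampled pair. Suppose this event holds.

Let $\rho'$ be the new separation and $U'\subseteq U$ the new set of deficient pairs. Choose $H\subseteq U'$ with at most $L$ edges that spans all of $U'$. If $H$ spanned a sampled pair $e$, then summing along the path would give
$$d(e)\le\rho'(e)\le\sum_{e'}\rho'(e')<\sum_{e'}\frac{d(e')}{2j-1}\le d(e),$$
a contradiction. Hence $|U'|\le|U|/2$. After at most $\lceil2\log_2m\rceil$ such batches, no deficient pair remains. Each batch uses $O(m^{1+1/j}\log m/k)$ agents.

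*Part 2.* Let $G$ be the given graph. Set $d^2=1-e^{-\gamma^2/8}$ on its edges and $d=0$ elsewhere. Under class $\theta$, the classifier for an edge $e=\{a,b\}$ outputs a unit-variance Gaussian with mean
$$\gamma\min\{1,\ \operatorname{dist}_{G-e}(a,\theta)/(2j-1)\}.$$
All other classifiers output a constant. By the girth condition, the means at $a$ and $b$ are $0$ and $\gamma$, as required.

Any assignment misses some edge of $G$. Across that edge, each agent's mean changes by at most $\gamma/(2j-1)$. Its ratio $\rho/d$ is therefore at most $1/(2j-1)+o(1)$ as $\gamma\to0$. ∎

### Proof of Theorem IV.7

For a law $q$ on $K$ symbols with observed counts $N_y$, let $\hat q(y)=(N_y+1)/(N+K)$. The binomial bound $\mathbb E[1/(N_y+1)]\le1/((N+1)q(y))$ gives
$$\mathbb E\,\chi^2(q\|\hat q)=\mathbb E\sum_y\frac{q(y)^2}{\hat q(y)}-1\le\frac{K-1}{N+1}.$$
The samples are fresh, so this bound also holds conditionally on the earlier choices of Algorithm 1.

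Put $\varepsilon=\Delta_m^2/(200\Lambda)^2$ and take $N\ge nmK/(\beta\varepsilon)$. By Markov's inequality and a union bound, all $nm$ estimates satisfy $\chi^2\le\varepsilon$ with probability at least $1-\beta$. We work on this event.

Since $h^2\le\chi^2/2$, the estimated pseudometrics $\hat h_i$ satisfy (1) with margins $\Delta_a/2$. The proof of Theorem IV.1 uses only (1) on the trained sets and the triangle inequality. Hence the algorithm needs at most $n$ agents, and $\max_i\hat h_i(a,b)\ge\Delta_a/(42\Lambda)$ for all $b\ne a$.

Fix an agent, omit its index, and let $\psi=\sqrt{\hat q(\cdot|b)/\hat q(\cdot|a)}$. By Cauchy–Schwarz,
$$\begin{aligned}
\mathbb E_a\psi&=1-\hat h^2(a,b)+\sum_y\big(q(y|a)-\hat q(y|a)\big)\big(\psi(y)-1\big)\\
&\le1-\hat h^2(a,b)+\sqrt{2\varepsilon}\,\hat h(a,b)\\
&\le1+\varepsilon-\tfrac12\hat h^2(a,b).
\end{aligned}$$
Thus (5) holds with $g_i(b)=\hat h_i^2(a,b)/2$. Summing (6) over $b\ne a$ gives
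$$\mathbb P_a(\hat\theta_{i,t}\ne a)\le nm^2\exp\Big(\frac{t\Delta_m^2}{40000\Lambda^2}-\frac{(t-\tau)\Delta_a^2}{7056\Lambda^2}\Big).$$
The claim follows from $t\ge2\tau$ and $\Delta_m\le\Delta_a$. ∎
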